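\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\s}{\mathbf{s}}

\begin{document}
\title{Belief propagation for networks with overlapping loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The belief propagation method of Kirkley, Cantwell, and Newman is exact at order $r$ on networks with no primitive cycle longer than $r+2$, a condition that already fails on a long ladder or strip of triangles. We derive different local message passing equations for models with finitely many states and finite pairwise interactions. At the same order they are exact on all of those networks, on all networks with no \emph{chordless} cycle longer than $r+2$, and on all networks of tree-length at most $(r+2)/3$. For these three classes we also give an exact local formula for the entropy. Up to a constant factor in range, no region-based factorization is exact on a wider class. For the ferromagnetic Ising model on an arbitrary network, with couplings of any strength and all dimensionless fields at least $h>0$, the equations converge from uniform messages and every one-point marginal has error at most $2e^{-2h(r+3)}$. The exponent is attained. Integrating over the field gives $\ln Z$ to within $2/(r+3)$ per node, even in zero field. By contrast, the worst-case error in the marginals of the original method does not vanish as $r\to\infty$.
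\end{abstract}
\maketitle

\section{Introduction}
Spin systems, graphical models, and many other probabilistic models consist of variables that interact along the edges of a network. Belief propagation estimates their marginal probabilities by iterating local equations~\cite{MM}. It is exact on trees, and for the ferromagnetic Ising model in a positive field it is asymptotically exact on locally tree-like networks~\cite{DM}. Short loops, which are common in real networks, spoil both properties.

Building on Ref.~\cite{CN}, Kirkley, Cantwell, and Newman~\cite{KCN} addressed this difficulty with a sequence of methods indexed by an integer $r$. Their main result is that the method of order $r$, and an accompanying factorization of the probability distribution, are exact on any network with no primitive cycle longer than $r+2$. This hypothesis is restrictive. It forces every biconnected component to have diameter at most $(r+2)/2$, so short loops cannot be chained together along shared edges. A ladder, for instance, is assembled entirely from squares, yet its whole perimeter is a primitive cycle. When the hypothesis fails, the result gives no bound on the error.

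Subsequent work has reduced the cost of the method~\cite{Hack}, combined it with tensor network contraction~\cite{TNMP}, and carried it over to factor graphs~\cite{HMP,YWL}. The exactness statements in Refs.~\cite{Hack,HMP,YWL} still bound the lengths of the primitive cycles or of all cycles. Other methods have other limitations. The junction tree algorithm~\cite{LS} is always exact, but it needs a global decomposition that encloses long loops as well as short ones. Generalized belief propagation~\cite{YFW} depends on a choice of regions. Cluster corrections to belief propagation come with rigorous error bounds, provided the loop contributions decay sufficiently fast~\cite{Midha}.

In this paper we give a single local rule, defined on every network, that strengthens the result of Ref.~\cite{KCN} in three ways. First, for each $r\ge1$ it is exact on a strictly larger class of networks, including all those with no chordless cycle longer than $r+2$. Second, this class is the widest available to region-based methods, up to a constant factor: if any factorization over regions of diameter $D$ is exact for all models on a network, then so is our method at order $3D-2$. Third, on networks outside the class the error is controlled. For ferromagnets in a positive field we determine its worst-case exponential rate at each node of each network, with no assumption on degrees, loops, or coupling strengths.

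\section{Materials and Methods}
We first describe the equations and state their properties. The proofs of the theorems are in the Supporting Materials.

\subsection{Model description}
Let $G=(V,E)$ be a connected simple network with $n\ge2$ nodes. Each node carries a spin $s_i$ from a finite set, and
\begin{equation}
P(\s)=\frac{e^{-H(\s)}}{Z},\qquad
H(\s)=-\sum_{(j,k)\in E}g_{jk}(s_j,s_k)-\sum_{j\in V}f_j(s_j),
\label{model}
\end{equation}
where $g_{jk}$ and $f_j$ are arbitrary real-valued functions. We write $\s_X$ for the spins in a set $X$ and $q_i$ for the marginal of $s_i$. A nonempty set $X$ is connected if the induced subgraph $G[X]$ is. Its diameter is measured with the distance $d$ of the whole network.

A cycle is \emph{primitive} if it has a node and an edge that lie together on no shorter cycle. It is \emph{chordless} if no edge joins two nonconsecutive nodes on it. The neighborhood $N_i$ of Ref.~\cite{KCN} is the subgraph formed by the edges at $i$ and the cycles of length at most $r+2$ through $i$.

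A \emph{tree decomposition} is a tree whose vertices are sets of nodes, called bags, such that every edge lies in a bag and the bags containing any given node form a subtree. The \emph{tree-length} $\lambda$ is the minimum, over all tree decompositions, of the largest diameter of a bag~\cite{DG}.

Given a root $i$, let $L_k$ be the set of nodes at distance $k$ from $i$, and let $V_k=L_0\cup\dots\cup L_k$, with $V_{-1}=\emptyset$. A \emph{cluster} is a set $C\cap L_k$, where $C$ is a component of $G[V\setminus V_{k-1}]$. The clusters form the layering partition of Refs.~\cite{BCD,CD}.

\subsection{Message passing equations}
Clusters are defined globally. Our plan is to reconstruct them one layer at a time by looking only at short paths. Fix an order $r\ge0$ and a width $w\ge2r+2$. The reader may take $w=2r+2$ throughout.

A \emph{front} is a pair $F=(B,T)$ of disjoint sets of nodes. We think of $T$ as the nodes just reached and $B$ as those immediately behind them. The \emph{successors} of $F$ are found as follows.
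\begin{enumerate}
\item Let $U$ be the set of neighbors of $T$ that lie outside $B\cup T$.
\item Link two nodes of $U$ if they are joined by a path of at most $r$ edges that avoids $B\cup T$. Divide $U$ into classes, the connected components under these links.
\item Break any class of diameter greater than $w$ into single nodes.
\item Each resulting part $T'$ gives a successor $F'=(B',T')$, where $B'$ is the set of nodes of $T$ adjacent to $T'$.
\end{enumerate}
We use the root fronts $F_i=(\emptyset,\{i\})$ and all their descendants. The successors of a front do not depend on how it was reached, so each distinct front is stored only once.

Give a front the weight
\begin{equation}
\psi_F(\s_B,\s_T)=\exp\Bigl[\sum_{j\in T}f_j(s_j)+\sum_{(j,k)\in E_F}g_{jk}(s_j,s_k)\Bigr],
\end{equation}
where $E_F$ consists of the edges inside $T$ and those between $B$ and $T$. Each front other than a root carries a message $m_F$, which is a probability distribution on $\s_B$. The messages and estimated marginals satisfy
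\begin{align}
m_F(\s_B)&\propto\sum_{\s_T}\psi_F(\s_B,\s_T)\prod_{F'}m_{F'}(\s_{B'}),\label{mp}\\
\hat q_i(s_i)&\propto e^{f_i(s_i)}\prod_{F'}m_{F'}(s_i),\label{belief}
\end{align}
with products over the successors of $F$ and of $F_i$ respectively. We iterate Eq.~(\ref{mp}) in parallel from positive starting values and write $\hat q_i^{(t)}$ for the estimate after $t$ steps. When $r=0$ the messages live on directed edges and we recover ordinary belief propagation.

Let us call a network \emph{resolved} if
\begin{enumerate}
\item[(i)] every cycle, regarded as a set of edges, is a sum modulo 2 of cycles of length at most $r+2$, and
\item[(ii)] every cluster, for every root, has diameter at most $w$.
\end{enumerate}

\begin{theorem}\label{exact}
On a resolved network, for every model (\ref{model}) and all positive starting messages, the iteration reaches its unique fixed point within $\diam V$ steps, and $\hat q_i=q_i$ for all $i$. A network is resolved if any one of the following holds:
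\begin{enumerate}
\item[(a)] it has no primitive cycle longer than $r+2$;
\item[(b)] it has no chordless cycle longer than $r+2$;
\item[(c)] its tree-length is at most $(r+2)/3$.
\end{enumerate}
In case (a), the nodes of each front lie in a single neighborhood $N_u$.
\end{theorem}

Case (a) is the hypothesis of Ref.~\cite{KCN}, and there our equations never involve more spins than one of the original neighborhoods. Case (b) covers all chordal networks at $r=1$ and all ladders at $r=2$, although these families have primitive cycles of unbounded length.

\subsection{Networks with long loops}
On a general network the equations solve the model on an \emph{unfolding} $\tilde G_i$ of $G$, which plays the role of the usual computation tree~\cite{Weiss}. Begin with one copy of $i$, the root, at depth 0. Whenever a copy of $T$ has been made for a front $(B,T)$, make a new copy of $T'$ for each successor $F'=(B',T')$, one level deeper. Give it the edges $E_{F'}$, taking $B'$ inside that copy of $T$. Copies inherit the functions $f$ and $g$.

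Every neighbor of a node $j\in T$ belongs to exactly one of $B$, $T$, and the parts $T'$. Thus each copy of $j$ is adjacent to exactly one copy of each neighbor of $j$, which means that $\tilde G_i$ is a covering of $G$. Let $\tilde G_i^t$ be the part of depth at most $t$. Repeated substitution of Eq.~(\ref{mp}) into Eq.~(\ref{belief}) shows that $\hat q_i^{(t)}$ is the exact marginal of the root in $\tilde G_i^t$, with the starting messages acting as extra weights at depth $t$.

A connected set $X$ containing $i$ \emph{lifts} if we can select one copy of each of its nodes, with the root as the copy of $i$, so that adjacent nodes have adjacent copies. Let $\ell_i$ be the size of the smallest such set that does not lift, with $\ell_i=\infty$ if there is none. Also let $\epsilon_i(\rho)$ be the largest total variation distance between the conditional distributions $P(s_i\mid\s_{L_\rho})$ for two values of $\s_{L_\rho}$.

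\begin{theorem}\label{general}
At every node of every network, $\ell_i\ge r+3$. If the ball $G[V_k]$ around $i$ is a resolved network, then also $\ell_i\ge k-\lfloor r/2\rfloor+2$. For every model (\ref{model}) and all positive starting messages,
\begin{equation}
\bigl\|\hat q_i^{(t)}-q_i\bigr\|_{\rm TV}\le\epsilon_i(\rho)
\qquad\text{whenever $1\le\rho\le t$ and $2\rho<\ell_i$.}
\label{tv}
\end{equation}
\end{theorem}

\subsection{Implementation}
Each front lies within distance $w+1$ of one of its nodes. For fixed $r$, $w$, maximum degree, and number of spin states, there are therefore $O(n)$ fronts. Constructing them takes $O(n)$ operations, and so does each iteration. The constant can be large. An update is exponential in $|B|+|T|$, and fronts can grow exponentially with $r$, as can the neighborhoods $N_i$. On a ladder at $r=2$, on the other hand, no sum runs over more than three spins.

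\subsection{Calculating the partition function}
Like the marginals, the entropy can be found by a rule that is the same at every node. Fix a range $D\ge1$. For each nonempty set $R$ of diameter at most $D$, put
\begin{equation}
c_R=\sum_{R'\supseteq R,\ \diam R'\le D}(-1)^{|R'|-|R|}.
\label{count}
\end{equation}
These are the counting numbers of the cluster variation method~\cite{Kikuchi} for this family of regions. Each depends only on the network within distance $2D$ of $R$.

\begin{theorem}\label{factor}
If $D\ge2\lambda-1$, then every model (\ref{model}) satisfies
\begin{equation}
P(\s)=\prod_R P(\s_R)^{c_R}.
\label{fact}
\end{equation}
In each of the cases (a), (b), and (c) of Theorem~\ref{exact}, it suffices to take $D=r+1$.
\end{theorem}

The entropy is then $S=\sum_Rc_RS_R$, where $S_R$ is the entropy of $\s_R$, and $\ln Z=S-\langle H\rangle$. On a resolved network the messages supply all the marginals needed. The distribution on the ball $V_D$ around $i$ is proportional to the product of the weights $\psi_F$ at depths $0$ to $D$ and the messages at depth $D+1$.

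One might hope that a better choice of regions would be exact on a much wider class. The following converse rules this out.

\begin{theorem}\label{converse}
Let $D\ge1$ and let $c_R$ be any real numbers attached to nonempty sets of diameter at most $D$. Suppose that Eq.~(\ref{fact}) holds, even just up to normalization, for every Ising model on $G$ with nonnegative couplings and fields. Then $\lambda\le3D+1$, and $G$ is resolved for every $r\ge3D-2$.
\end{theorem}

Thus the existence of any exact factorization of range $D$ makes our messages exact at order $3D-2$ and our factorization exact at range $6D+1$. The theorem applies to generalized belief propagation too, since its interior fixed points are stationary points of $\langle H\rangle-\sum_Rc_RS_R$~\cite{YFW}. If the true marginals are stationary, then moving probability between two states shows that $H(\s)+\sum_Rc_R\ln P(\s_R)$ is constant, which is Eq.~(\ref{fact}) up to normalization.

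\subsection{Ising model calculations}
Now let $s_j=\pm1$, $g_{jk}=J_{jk}s_js_k$, and $f_j=h_js_j$, with $J_{jk}\ge0$ and $h_j\ge h\ge0$. The temperature is absorbed into these parameters. We start from uniform messages and write $p_i=q_i(-1)$ and $\hat p_i^{(t)}=\hat q_i^{(t)}(-1)$. Let $\hat p_i(x)$ be the limiting estimate when every field is increased by $x$, put $\hat p_i=\hat p_i(0)$, and define
\begin{equation}
\ln\hat Z=\sum_{(j,k)\in E}J_{jk}+\sum_jh_j+2\sum_i\int_0^\infty\hat p_i(x)\,dx.
\label{Zhat}
\end{equation}

\begin{theorem}\label{ising}
For these models the iteration converges to a fixed point on every network. If $h>0$, then
\begin{equation}
|\hat p_i^{(t)}-p_i|\le2e^{-2h\min(\ell_i,\,t+1)},\qquad
|\hat p_i-p_i|\le2e^{-2h\ell_i}\le2e^{-2h(r+3)}.
\label{err}
\end{equation}
For all $h\ge0$,
\begin{equation}
\frac{|\ln\hat Z-\ln Z|}{n}\le\frac{2e^{-2h(r+3)}}{r+3}.
\label{Zerr}
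\end{equation}
Moreover, at every node of every network with uniform field $h>0$,
\begin{equation}
\tfrac14y(1-y)\le\sup_{J\ge0}|\hat p_i-p_i|\le2y,\qquad y=e^{-2h\ell_i}.
\label{sharp}
\end{equation}
\end{theorem}

On a ring of $r+3$ nodes the two neighbors of $i$ are not linked, so the whole ring does not lift and $\ell_i=r+3$. By Eq.~(\ref{sharp}), the exponent $r+3$ in Eq.~(\ref{err}) cannot be increased.

\section{Results}
\subsection{A model network}
We first show that the equations of Ref.~\cite{KCN} obey no bound like Eq.~(\ref{err}). They estimate $q_i$ by solving the model on $N_i$, with the field at each other node $j$ replaced by a message $q_{i\leftarrow j}$. This message is the marginal of $j$ on the subgraph $N_{j\setminus i}$, formed by $j$ and the edges of $N_j$ not in $N_i$. In that subgraph the field at each other node $k$ is in turn replaced by $q_{j\leftarrow k}$.

For $r\ge2$, take a ring of $r+2$ nodes in which $i,u,v$ are consecutive, and add a node $x$ joined to $u$ and $v$. Then $N_u$ and $N_v$ are the whole network, $N_x$ is the triangle, and every other neighborhood is the ring. Hence $N_{u\setminus i}$ and $N_{v\setminus i}$ both consist of the path $u,x,v$. All messages entering $u$ or $v$, and all other messages entering $i$, carry only the sender's own field. The estimate of $q_i$ is therefore the exact marginal on a ring with two pendant paths of two nodes each, one at $u$ and one at $v$.

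Put a field $h>0$ on every node, a coupling $J$ on the edge $iu$ and on the triangle, and zero coupling elsewhere. As $J\to\infty$, four spins become locked together in the true model, but seven in the estimate. The error in the magnetization of $i$ tends to
\begin{equation}
\tanh7h-\tanh4h>0,
\end{equation}
independently of $r$. Our equations are exact here at the same order, because the ring and the triangle generate all cycles and the network has diameter at most $2r+2$.

\subsection{Small-world networks}
Next consider a small-world network~\cite{WS,NW}. Place $n$ nodes on a circle and join each to its $K\ge2$ nearest neighbors on either side. Join every other pair by a shortcut, independently with probability $\gamma/n$. Here $K$ and $\gamma$ are fixed. The network is biconnected and its triangles overlap without end, while the shortcuts add long loops.

Let $b=2K+\gamma$ and $k=\lfloor\ln n/(4\ln b)\rfloor$, and take a breadth-first tree of the ball $G[V_k]$ around a given node $i$. If any cycle in the ball uses a shortcut, so does one of the fundamental cycles of this tree. That cycle and its path to $i$ have at most $2k+1$ edges in all. Deleting the shortcut leaves a tree whose shape is specified by three path lengths. The expected number of such structures is at most
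\begin{equation}
(2k+1)^3\,b^{2k}\,\gamma/n=O(n^{-1/2}\ln^3n).
\end{equation}

Suppose there are none. For large $n$ the fundamental cycles are too short to wind around the circle, so no cycle in the ball does. Each cycle can then be laid out on a line, where the two cycle neighbors of its leftmost node are within $K$ places of each other and hence adjacent. The ball therefore has no chordless cycle longer than three.

Theorems~\ref{exact} and~\ref{general} now give $\ell_i\ge k+2$ at order $r=1$. With probability $1-O(n^{-1/2}\ln^3n)$, we thus have
\begin{equation}
|\hat p_i-p_i|\le2n^{-h/(2\ln b)}
\end{equation}
for all ferromagnetic couplings and all fields at least $h>0$. In this sense the first-order equations are asymptotically exact for these models.

\section{Discussion}
We have given local equations that remain exact when short loops are chained together, provided the clusters have bounded diameter, and that obey explicit error bounds otherwise.

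The closest algorithm known to us is the block-tree method of Vats and Moura~\cite{VM1}, which performs exact inference on breadth-first clusters built globally from a chosen root. They later split large clusters to obtain approximations~\cite{VM2}. On a resolved network our equations reproduce the block-tree calculation for all roots at once, and we do not claim that exact inference on such networks was previously impossible. What is new is that the clusters can be found from paths of length $r$. This yields one finite set of self-consistent equations that stays useful when long loops are present.

Similarly, the use of zero-free regions to obtain local approximations is due to Barvinok~\cite{Barvinok}. It was applied to the ferromagnet in Ref.~\cite{LSS} and to correlation decay in Ref.~\cite{Regts}. Truncated series of that kind also have exponentially small error and can be much cheaper than our method at large $r$, but at fixed order they are not exact even on trees.

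Some questions remain. Equation~(\ref{err}) says nothing in zero field, where we have only Eqs.~(\ref{tv}) and~(\ref{Zerr}), and we have not studied the position of the phase transition. Nor do we know the best constants in Theorem~\ref{converse}.

\appendix
\section{Supporting Materials}

\subsection{Proof of exactness}
Suppose that $G$ is resolved and fix a root $i$. We claim that the fronts at depth $k$ correspond one to one to the components $C$ of $G[V\setminus V_{k-1}]$, with $T=C\cap L_k$ and $B$ the set of nodes outside $C$ adjacent to it. This holds for $k=0$.

For such a front, $U=C\cap L_{k+1}$. A path that starts in $U$ and avoids $T$ stays in one component $C'$ of $G[V\setminus V_k]$. So each class is contained in a cluster $C'\cap L_{k+1}$. We show that it is the whole cluster, using a parity argument of Tim\'ar~\cite{Timar}.

Suppose the cluster divides into nonempty sets $U_1$ and $U_2$ with no link between them. Let $\Phi$ be the set of edges from $U_1$ to $L_k$. Join a node of $U_1$ to a node of $U_2$ by a path in $C'$, and close this path through the connected set $V_k$. The resulting cycle has exactly one edge in $\Phi$. By (i), some cycle $O$ of length at most $r+2$ has an odd number of edges in $\Phi$.

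Each maximal arc of $O$ in $C'$ has at most $r$ edges and is entered and left by edges between $L_k$ and $U_1\cup U_2$. The edges of $O$ in $\Phi$ correspond to the arc ends in $U_1$, where an arc of one node has two ends. Their number is odd, so some arc joins $U_1$ to $U_2$. This arc is a link, a contradiction.

By (ii) no class is broken, and the claim follows by induction. Thus $\tilde G_i=G$, with depth equal to distance from $i$. Every chain of successors ends within $\diam V$ steps. After that many iterations the messages no longer depend on their starting values, and $\hat q_i=q_i$.

\subsection{Classes of resolved networks}
Call a cycle \emph{isometric} if distances along it equal distances in $G$. A cycle that is not isometric is a sum modulo 2 of two shorter closed walks, and hence of shorter cycles. So (i) holds whenever all isometric cycles have length at most $r+2$.

\emph{Case (a).} On an isometric cycle of length $m$, choose a node $u$ and an opposite edge $xy$, so that $d(u,x)+d(u,y)=m-1$. No shorter cycle contains both. The cycle is therefore primitive, which gives (i).

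If nodes $u$ and $v$ share a cycle, choose an edge of that cycle at $v$. The shortest cycle containing $u$ and this edge is primitive, so $u$ and $v$ share a cycle of length at most $r+2$. Distinct nodes $u,v$ of a cluster $C\cap L_k$ do share a cycle: join them within $C$, choose a neighbor of each in $L_{k-1}$, and join these within $V_{k-1}$. Hence $d(u,v)\le(r+2)/2$, which gives (ii). Any node of $B$ not adjacent to $u$ can serve as the chosen neighbor of some $v\ne u$ in the cluster. Thus all of $B\cup T$ lies in $N_u$.

\emph{Case (b).} Splitting cycles along chords gives (i). For $r=0$ the network is a tree and clusters are single nodes. For $r\ge1$ we argue as in Ref.~\cite{CD}. Let $u,v$ be distinct nodes of $C\cap L_k$, with neighbors $u',v'$ in $L_{k-1}$. If $u'$ and $v'$ are equal or adjacent, then $d(u,v)\le3$. Otherwise take a shortest path between them with interior in $C$, and a shortest one with interior in $V_{k-2}$. Together these form a chordless cycle. In either case $d(u,v)\le\lfloor r/2\rfloor+3\le2r+2$.

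\emph{Case (c).} Two sets \emph{touch} if they intersect or are joined by an edge. Call $G$ \emph{$D$-thin} if, from any three pairwise touching connected sets, we can choose one node each with all mutual distances at most $D$. The following is a variant of known bounds on tree-length~\cite{DG,Dragan}.

\begin{lemma}\label{thin}
In a $D$-thin network, isometric cycles have length at most $3D$, clusters have diameter at most $3D$, and $\lambda\le3D+1$. In particular, the network is resolved if $3D\le r+2$.
\end{lemma}

To prove this, divide the nodes of an isometric cycle of length $m$ into three arcs of at least $\lfloor m/3\rfloor$ nodes each. The three chosen nodes cut the cycle into segments, one of which has length at least $m/3$. The other route between the ends of that segment traverses the whole third arc, so it has length at least $\lfloor m/3\rfloor+1$. Hence $D\ge m/3$.

For $u,v\in C\cap L_k$, apply thinness to a shortest path from $i$ to $u$, a shortest path from $i$ to $v$, and $C$. Call the chosen nodes $x,y,z$. Since $d(i,z)\ge k$, we have $d(i,x)\ge k-D$, so $d(x,u)\le D$. Likewise $d(y,v)\le D$, and hence $d(u,v)\le3D$.

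Finally, enlarge each cluster by its neighbors in the preceding layer, all of which lie in its parent cluster. These sets are the bags of a tree decomposition and have diameter at most $3D+1$. This proves the lemma.

In any tree decomposition the bags meeting a connected set form a subtree, and touching sets give intersecting subtrees. Three pairwise intersecting subtrees have a common vertex. Every network is therefore $\lambda$-thin, which proves case (c) and completes the proof of Theorem~\ref{exact}.

\subsection{Proof of the general error bound}
Consider an occurrence of a front $(B,T)$ at depth $k$ in $\tilde G_i$. Let $Y$ be a connected set that meets $T$, avoids $B$, and satisfies $k+|Y|\le r+2$. We claim that copies of the nodes of $Y$ can be selected so that adjacency is preserved and $Y\cap T$ is represented in this copy of $T$.

We use induction on $|Y|$, the case $Y\subseteq T$ being immediate. Each component $Y'$ of $G[Y\setminus T]$ meets $U$, avoids $B\cup T$, and has at most $r+1$ nodes. So $Y'\cap U$ lies in a single class. All nodes of that class are within distance $k+1\le r+1$ of $i$, so it is not broken and gives a successor $(B',T')$. Since $B'\subseteq T$, the induction hypothesis applies to $Y'$ and this successor. Every edge between $Y\cap T$ and $Y'$ joins $B'$ to $T'$ and is therefore preserved. This proves the claim. Taking the root front gives $\ell_i\ge r+3$.

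Now suppose that $G[V_k]$ is resolved, and put $k'=k-\lfloor r/2\rfloor$, which we may assume is nonnegative. A path of at most $r$ edges between nodes of $V_{k'}$ stays in $V_k$. Also, distances in $G$ are no larger than in $G[V_k]$, where no class is broken. By induction on depth, the fronts of $G$ and of $G[V_k]$ from root $i$ agree through depth $k'$. Hence $V_{k'}$ lifts, and so does every connected set of at most $k'+1$ nodes containing $i$. Thus $\ell_i\ge k'+2$.

For Eq.~(\ref{tv}), choose a shortest path from $i$ to each $v\in V_\rho$. Let $\tilde v$ be the copy of $v$ reached by following this path from the root. If $uv$ is an edge with $u\in V_{\rho-1}$, the two paths have at most $2\rho<\ell_i$ nodes in all. Their union lifts, so $\tilde u$ and $\tilde v$ are adjacent. By the covering property, these are all the edges at $\tilde u$. Since $t\ge\rho$, they are present in $\tilde G_i^t$ and no starting message acts on $\tilde u$.

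The distribution of the root spin, given the spins on the selected copies of $L_\rho$, is thus $P(s_i\mid\s_{L_\rho})$. Both $q_i$ and $\hat q_i^{(t)}$ are mixtures of these conditional distributions, and Theorem~\ref{general} follows.

\subsection{Proof of the factorization and its converse}
For any coefficients $c_R$, write $\chi(X)=\sum_{R:\,R\cap X\ne\emptyset}c_R$. We need the following test, for which we claim no novelty. Its first half is a pointwise form of a result of Yeung, Lee, and Ye~\cite{YLY}. Its second half adapts the perfect correlation argument of Ref.~\cite{YFW}.

\begin{lemma}\label{test}
If $\chi(X)=1$ for every connected $X$, then Eq.~(\ref{fact}) holds for every model. Conversely, if Eq.~(\ref{fact}) holds up to normalization for every Ising model with nonnegative couplings and fields, then $\chi(X)=1$ for every connected $X$.
\end{lemma}

For the first half, fix $\s$ and define
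\begin{equation}
\varphi(W)=-\ln P(\s_W\mid\s_{V\setminus W}),\qquad
\mu(X)=\sum_{W\subseteq X}(-1)^{|X\setminus W|}\varphi(W).
\end{equation}
The Markov property makes $\varphi$ additive over sets that do not touch, so $\mu(X)=0$ unless $X$ is connected. M\"obius inversion gives
\begin{equation}
-\ln P(\s_R)=\varphi(V)-\varphi(V\setminus R)=\sum_{X:\,X\cap R\ne\emptyset}\mu(X).
\end{equation}
Multiplying by $c_R$ and summing gives $\sum_X\chi(X)\mu(X)=\varphi(V)=-\ln P(\s)$, as required.

For the second half, $\Lambda=\sum_Rc_R\ln P(\s_R)-\ln P(\s)$ is independent of $\s$. Differentiate it with respect to any parameter and average over $P$. The logarithmic derivative of each marginal has mean zero, so $\Lambda$ is independent of the parameters as well. Taking all spins $+1$ and all fields to infinity shows that $\Lambda=0$. Hence $S=\sum_Rc_RS_R$.

Now give the couplings inside a connected set $X$, and the fields outside it, a common value tending to infinity, and set all other parameters to zero. In the limit $X$ carries one uniform bit and the other spins are frozen. So $\ln2=\chi(X)\ln2$, which proves the lemma.

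\medskip\noindent\emph{Proof of Theorem~\ref{factor}.} For nonempty $R'$, the sum of $(-1)^{|R'|-|R|}$ over the subsets $R\subseteq R'$ that meet $X$ is $(-1)^{|R'|-1}$ if $R'\subseteq X$, and zero otherwise. The coefficients (\ref{count}) therefore give
\begin{equation}
\chi(X)=\sum_{\emptyset\ne R\subseteq X,\ \diam R\le D}(-1)^{|R|-1}.
\label{euler}
\end{equation}
This is the Euler characteristic of a Vietoris--Rips complex. We evaluate it by deleting nodes, in the manner of Rips's argument for hyperbolic spaces~\cite{Gromov,BR}.

Say that $v\in X$ is \emph{dominated} by another node $x\in X$ if every node of $X$ within distance $D$ of $v$, including $v$, is within distance $D$ of $x$. Adding or removing $x$ then cancels in pairs the terms of Eq.~(\ref{euler}) that contain $v$. So deleting $v$ leaves $\chi$ unchanged. By the same pairing, $\chi=1$ if one node is within distance $D$ of all the others.

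Let $X$ be connected and take a tree decomposition with bags $W_a$ of diameter at most $\lambda$. Choose a root for the subtree of bags meeting $X$. For any other vertex $a$ of this subtree, let $Y_a$ be the intersection of $W_a$ with its parent bag, and let $X_a$ be the set of nodes of $X$ in bags at or below $a$. Every path in $G$ between bags on opposite sides of this tree edge meets $Y_a$. In particular, $Y_a$ contains a node $x_a$ of $X$.

Process these vertices with children before parents. At $a$, delete one at a time all remaining $v\in X_a$ with $d(v,Y_a)\ge\lambda$. Such nodes are not in $Y_a$, so they appear only in bags on $a$'s side of the tree edge. Hence $x_a$, which lies in the parent bag, is still present when $a$ is processed. We check that it dominates each deleted $v$. Let $u$ be a remaining node with $d(u,v)\le D$.
\begin{itemize}
\item If $u\in X_a$, then either $u\in W_a$ or $u$ survived the step at a child of $a$. In both cases $d(u,W_a)\le\lambda-1$, so $d(u,x_a)\le2\lambda-1\le D$.
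\item If $u\notin X_a$, a shortest path from $u$ to $v$ contains a node $y\in Y_a$. Since $d(y,x_a)\le\lambda\le d(y,v)$, we have $d(u,x_a)\le d(u,v)\le D$.
\end{itemize}
At the end, the nodes of $X$ in the root bag are still present, and every remaining node is within distance $2\lambda-1$ of any one of them. Thus $\chi(X)=1$, and Lemma~\ref{test} gives Eq.~(\ref{fact}).

For the last statement it suffices that $\lambda\le(r+2)/2$. In case (c) this is immediate. In case (a), use the biconnected components as bags: two nodes in one component are adjacent or share a cycle of length at most $r+2$. In case (b), the network is a tree if $r=0$. Otherwise we use the known result that a network with no chordless cycle longer than $m\ge3$ has tree-length at most $m/2$~\cite{GKKPP,DG}.

\medskip\noindent\emph{Proof of Theorem~\ref{converse}.} Let $X_1,X_2,X_3$ be connected and pairwise touching. All their unions are connected, so Lemma~\ref{test} and inclusion--exclusion give
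\begin{equation}
\sum_{R\text{ meeting all three}}c_R
=\sum_{\emptyset\ne I\subseteq\{1,2,3\}}(-1)^{|I|-1}\chi\Bigl(\bigcup_{a\in I}X_a\Bigr)=1.
\end{equation}
Some region of diameter at most $D$ therefore meets all three sets. So $G$ is $D$-thin, and Lemma~\ref{thin} finishes the proof.

\subsection{Proof of the Ising bounds}
We use two classical results. By the Griffiths inequalities~\cite{Griffiths,KS}, the mean of any product of spins is nondecreasing in each coupling when all couplings and fields are nonnegative. The Lee--Yang theorem~\cite{LY} states that, for nonnegative couplings, the polynomial
\begin{equation}
\Xi(\mathbf z)=\sum_{Y\subseteq V}\ \prod_{j\in Y}z_j\prod_{(j,k)\in E,\ j\in Y,\ k\notin Y}e^{-2J_{jk}}
\end{equation}
does not vanish when all $|z_j|<1$. With $z_j=e^{-2h_j}$ we have $\ln Z=\sum J_{jk}+\sum h_j+\ln\Xi$ and $p_i=z_i\,\partial\ln\Xi/\partial z_i$.

\emph{Convergence.} After $t$ steps, $m_F$ is the marginal on $B$ of a ferromagnet consisting of $B$ and $t$ generations of fronts beginning with $F$. Adding a generation amounts to turning on nonnegative couplings. All moments of $m_F$ therefore increase with $t$ and converge. The limit is positive, since changing $\s_B$ changes $\psi_F$ by a bounded factor. By continuity it solves Eq.~(\ref{mp}). The same argument shows that $\hat p_i^{(t)}$ is nonincreasing in $t$.

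\emph{Upper bound.} In the Taylor series of $\ln\Xi$, the coefficient of a monomial involving exactly the variables of a set $X$ can be found by putting $z_j=0$ outside $X$. It depends only on the couplings inside $X$ and the total coupling from each node of $X$ to the outside. It vanishes if $X$ is disconnected, because the restricted polynomial then factorizes. So the terms of $p_i$ of degree less than $m$ come from connected sets that contain $i$ and have fewer than $m$ nodes.

Take $m=\min(\ell_i,t+1)$. Each such set lifts, and the lift is unique by the covering property. The lift induces an isomorphic subgraph and has depth at most $t-1$, so all its incident edges are present in $\tilde G_i^t$. Conversely, a connected set of fewer than $m$ nodes containing the root projects to a set that lifts. Following its edges from the root shows that it equals that lift. Hence $p_i$ and $\hat p_i^{(t)}$ have the same terms of degree less than $m$.

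Now put $z_j=\zeta e^{-2(h_j-h)}$ on both networks, with $|\zeta|<1$. Write $\Xi=\Xi_0+z_i\Xi_1$, where $\Xi_0$ and $\Xi_1$ do not involve the variable of the root. Applying the Lee--Yang theorem as that variable ranges over the unit disk gives $\Xi_0\ne0$ and $|\Xi_1/\Xi_0|\le1$. Thus
\begin{equation}
\eta(\zeta)=\frac{p_i}{1-p_i}=\frac{z_i\Xi_1}{\Xi_0}
\end{equation}
is analytic and bounded by 1 on the unit disk. So is the corresponding function $\tilde\eta$ for $\tilde G_i^t$. Their difference vanishes to order at least $m$ at zero, so the Schwarz lemma gives $|\eta-\tilde\eta|\le2|\zeta|^m$. At $\zeta=e^{-2h}$ both functions are positive, and
\begin{equation}
|p_i-\hat p_i^{(t)}|=\frac{|\eta-\tilde\eta|}{(1+\eta)(1+\tilde\eta)}\le2e^{-2hm}.
\end{equation}
This proves Eq.~(\ref{err}).

\emph{Partition function.} When every field is increased by $x$, we have $d\ln\Xi/dx=-2\sum_ip_i(x)$, and $\Xi\to1$ as $x\to\infty$. So Eq.~(\ref{Zhat}) gives the true $\ln Z$ if $\hat p_i(x)$ is replaced by $p_i(x)$. The error per node is at most $4\int_0^\infty e^{-2(h+x)(r+3)}\,dx$, which is Eq.~(\ref{Zerr}).

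\emph{Lower bound.} There is nothing to prove if $\ell_i=\infty$. Otherwise let $X$ be a connected set of $\ell_i$ nodes that contains $i$ and does not lift. Put coupling $J$ on the edges of $G[X]$ and zero elsewhere. As $J\to\infty$, $p_i\to y/(1+y)$.

Among the copies of $X$ in $\tilde G_i$, the component of the root is a covering of $G[X]$. It has more than one sheet, since $X$ does not lift, and so it has at least $2\ell_i$ nodes. Fix $t$ large enough that the root is connected to at least that many nodes, itself included, by edges of coupling $J$ within $\tilde G_i^t$. Then $\lim_{J\to\infty}\hat p_i^{(t)}\le y^2/(1+y^2)$. Since $\hat p_i\le\hat p_i^{(t)}$,
\begin{equation}
\liminf_{J\to\infty}\,(p_i-\hat p_i)\ge\frac{y}{1+y}-\frac{y^2}{1+y^2}\ge\frac{y(1-y)}4.
\end{equation}
This proves Eq.~(\ref{sharp}) and completes the proof of Theorem~\ref{ising}.

\end{document}
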